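# Inference on Sparsity from a Simple Graph under the Misspecified Caron–Fox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Caron–Fox model is usually fitted to simple graphs, where its likelihood is a sum over hidden edge multiplicities. The existing theory under misspecification concerns the closed-form multigraph likelihood. We study the simple-graph posterior of the sparsity parameter $\sigma$, under a product prior that bounds $\sigma$ from below. The data are deterministic loopless graphs with $N$ vertices, maximum degree $\Delta$ and diverging average degree.

Suppose that the fitted Karlin–Rouault exponent of the degrees converges in $(0,1)$. If $\Delta\log N=o(N)$, the posterior concentrates exponentially fast at this limit. It is asymptotically normal if, in addition, $\Delta\le N^{1-\gamma}$ and the number of edges matches the exponent. If loops are treated as missing rather than absent, concentration holds when $\Delta^{3/2}\log N=o(N)$, and the power $3/2$ is sharp. For regular power-law graphex processes with bounded marginal, this second posterior is always consistent when the tail index exceeds $1/2$, and can be inconsistent at every index below $1/2$.

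We also show that, for graphs with $\Delta=o(N)$ and small cliques, the Caron–Fox test of sparsity compares the geometric mean degree with the square root of the average degree, on a logarithmic scale.

## 1. Introduction

Random graphs built from exchangeable random measures [1, 3, 12] can be sparse and have power-law degrees [4]. The basic parametric example, due to Caron and Fox [3], has a parameter $\sigma<1$ whose sign separates dense from sparse graphs. Its value, when positive, determines the power-law exponent. Caron and Fox proposed to estimate $\sigma$ from a single network, and to test sparsity through the posterior probability of $\sigma>0$. Since no real network follows a three-parameter model, one needs to know what these procedures report when the model is wrong.

Naulet, Rousseau and Caron [8] studied this question for the multigraph likelihood. That likelihood depends only on the degrees and reduces to a one-dimensional integral. They obtained concentration and posterior normality under a deterministic condition on the degrees, and verified it for a large class of graphex processes. Related results exist for Pitman–Yor partitions [5, 6], and a degree-based estimator of the tail index is studied in [9].

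The networks analysed in [3], however, are binary, and the multiplicities are imputed by MCMC. The degrees are then no longer sufficient, and the likelihood is an integral with one interacting variable per vertex. Inserting a simple graph into the formula of [8] gives a different posterior, because it declares every multiplicity equal to one.

This paper studies the posterior with hidden multiplicities, without any stochastic assumption on the graph. We obtain three kinds of results.

- **Robustness.** Under conditions on the degrees alone, the posterior of $\sigma$ concentrates at the degree exponent (Theorem 1) and is asymptotically normal (Theorem 2), however the edges are arranged. Concentration does not need the relation between the numbers of edges and vertices assumed in [8].
- **The test of sparsity.** Under conditions on the maximum degree and the clique number, we identify the statistic that decides the test (Theorem 3). Some sparse graphs, including some sparse graphex processes, are declared dense.
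- **A phase transition.** The model produces loops, which most data sets do not record. It is natural to treat them as missing, but this can destroy robustness. Consistency then holds for maximum degrees up to about $N^{2/3}$ and can fail beyond (Theorem 4). For graphex processes with bounded marginal, the threshold is the tail index $1/2$ (Theorem 5).

When the absence of loops is counted as data, the Motzkin–Straus inequality [7] bounds the number of hidden edges, and log-concavity [2] controls their fluctuations. When loops are missing, a threshold subgraph on a vanishing fraction of the vertices can spread the weights over a superpolynomial range and determine the posterior. This is related to the nonexistence of the maximum likelihood estimator in the $\beta$-model at extremal degree sequences [11].

Section 2 states the deterministic results. Section 3 gives examples, Section 4 treats graphex processes, and Section 5 contains the proofs.

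**Notations.** $(G_t)$ is a family of graphs without loops, multiple edges or isolated vertices. We usually omit $t$. The vertices are $1,\dots,N$, with $N\to\infty$, and $i\sim j$ denotes adjacency. The degrees are $d_i$, and
$$D=\sum_i d_i,\qquad \bar d=D/N,\qquad \Delta=\max_i d_i.$$
The clique number is $\omega$. Positive constants $c,C$ may change from line to line, and $\lesssim$ hides such a constant. Inequalities are asserted for large $t$. The digamma function is $\Psi$.

## 2. Main results

Fix $B\ge1$, and let $\phi=(\sigma,\tau,s)\in\mathcal S=(-B,1)\times(0,\infty)^2$. Put
$$\rho(w)=\frac{w^{-1-\sigma}e^{-\tau w}}{\Gamma(1-\sigma)},\qquad \psi(z)=\int_0^\infty(1-e^{-zw})\rho(w)\,dw=\int_\tau^{\tau+z}x^{\sigma-1}dx .$$
In the model of [3], the weights form a Poisson process of intensity $s\rho$. Two vertices are joined by a Poisson number of edges with mean $z_{ij}=2w_iw_j$, and vertex $i$ has a Poisson number of loops with mean $w_i^2$. Isolated vertices are discarded.

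Write $w=(w_0,\dots,w_N)$, where $w_0$ is the total discarded weight. Let $S=\sum_{i\ge1}w_i$ and $T=S+w_0$. Let $g_\phi$ be the law with Laplace transform $e^{-s\psi}$, and set
$$Q_\phi(dw)=g_\phi(dw_0)\prod_{i\ge1}s\rho(w_i)\,dw_i.$$
A multigraph $m$ with $M$ edges and degrees $d_i(m)$, loops counting twice, has likelihood [3, Theorem 6]
$$L(\phi;m)=\int P(m\mid w)\,Q_\phi(dw),\qquad P(m\mid w)=\varpi(m)\,e^{-T^2}\prod_{i\ge1}w_i^{d_i(m)},$$
where $\varpi(m)=\prod_{i<j}2^{m_{ij}}/\prod_{i\le j}m_{ij}!$. With uniformly random vertex labels, the probability of $m$ is $L(\phi;m)/N!$.

Let $\mathcal M^\circ$ be the set of multigraphs such that, for $i\neq j$, $m_{ij}\ge1$ if and only if $i\sim j$. Let $\mathcal M\subset\mathcal M^\circ$ consist of the loopless ones. Define
$$L(\phi)=\sum_{m\in\mathcal M}L(\phi;m),\qquad L^\circ(\phi)=\sum_{m\in\mathcal M^\circ}L(\phi;m).$$
Thus $L$ is the likelihood of $G$ in the binary model of [3], and $L^\circ$ treats the diagonal of the adjacency matrix as missing. They are the $Q_\phi$-integrals of $P(G\mid w)=P^\circ(G\mid w)\,e^{-\sum_{i\ge1}w_i^2}$ and of
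$$P^\circ(G\mid w)=e^{-w_0^2}\prod_{i<j,\ i\sim j}(1-e^{-z_{ij}})\prod_{0\le i<j,\ i\not\sim j}e^{-z_{ij}}, \tag{1}$$
where the index $0$ has no neighbour.

Throughout, the three parameters are independent under the prior $\Pi$:

- $\sigma$ has a bounded, continuous, positive density $\pi_\sigma$ on $(-B,1)$;
- $\tau$ has a Gamma law with shape $a>0$ and rate $a'>0$;
- $s$ has a continuous positive density $\pi_s$ on $[0,\infty)$, and $s^{1+b}\pi_s(s)$ has a finite positive limit at infinity, for some $b>0$.

The posteriors based on $L$ and $L^\circ$ are $\Pi(\cdot\mid G)$ and $\Pi^\circ(\cdot\mid G)$.

### 2.1. Concentration of the likelihood and of the posterior

Define
$$\mathcal C_m(\sigma)=\sum_i\sum_{l=1}^{d_i(m)-1}\log\Big(1-\frac\sigma l\Big),\qquad \mathcal K(\sigma)=\mathcal C_G(\sigma)+N\log\sigma .$$
Up to a constant, $\mathcal K$ is the log-likelihood of the degrees under the Karlin–Rouault law. It satisfies $\mathcal K''\le-N$ on $(0,1)$. Its maximizer $\hat\alpha$, introduced in [8], solves
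$$\sum_i\sum_{l=1}^{d_i-1}\frac{\hat\alpha}{l-\hat\alpha}=N. \tag{2}$$

**Assumption 1.** $\bar d\to\infty$ and $\hat\alpha\to\alpha_0\in(0,1)$.

**Theorem 1.** *Suppose that Assumption 1 holds and $\Delta\log N=o(N)$. For every $\varepsilon>0$ there is $c>0$ such that*
$$\sup_{\phi\in\mathcal S:\,|\sigma-\alpha_0|>\varepsilon}L(\phi)\le e^{-cN}\int L\,d\Pi .$$
*In particular $\Pi(|\sigma-\alpha_0|>\varepsilon\mid G)\le e^{-cN}$. Also, $\sigma\to\alpha_0$ along every sequence of parameters with $L(\phi)\ge e^{-o(N)}\sup L$.*

### 2.2. Asymptotic normality of the posterior distribution

**Assumption 2.** $\sqrt{2D}\,(\hat\alpha N/D)^{1/(1-\hat\alpha)}$ is bounded away from $0$ and $\infty$.

Assumption 1 of [8] implies both of our assumptions.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that $\Delta\le N^{1-\gamma}$ for some $\gamma>0$. Let $I=-\mathcal K''(\hat\alpha)\asymp N$. There are $c>0$ and numbers $\hat\sigma=\hat\alpha+O(N^{-c})$ such that*
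$$\big\|\Pi(\sigma\in\cdot\mid G)-\mathcal N(\hat\sigma,I^{-1})\big\|_{\mathrm{TV}}\to0 .$$

The asymptotic variance is therefore an explicit function of the degrees. Under misspecification, the theorem does not imply frequentist coverage.

### 2.3. The test of sparsity

Let
$$\kappa=\frac{N^{-1}\sum_i\log d_i}{\log\bar d}\in[0,1],$$
so that the geometric mean degree is $\bar d^{\,\kappa}$.

**Theorem 3.** *Suppose that $\bar d\to\infty$.*

1. *If $\Delta=o(N)$ and $\limsup\kappa<1/2$, then $\Pi(\sigma\le0\mid G)\le e^{-cN}$.*
2. *If $\log\omega=o(\log\bar d)$ and $\liminf\kappa>1/2$, then $\Pi(\sigma\ge0\mid G)\le e^{-cN}$.*
3. *If $\Delta=o(N)$, $\log\omega=o(\log\bar d)$ and $\kappa\to\kappa_0\in(0,1)$, then $\sigma\log\bar d$ converges in posterior probability to the solution $x$ of*
$$\frac1x-\frac1{e^x-1}=\kappa_0,$$
*where the left side equals $1/2$ at $x=0$.*
4. *If $D\gtrsim N^2$ and $\kappa\to1$, then $\Pi(\sigma\ge0\mid G)\le e^{-cN}$, whatever the clique number.*

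For comparison, the dense-regime theorem of [8] excludes $\sigma>\varepsilon$ for the multigraph posterior, which does not decide the sign of $\sigma$.

### 2.4. Loops treated as missing

**Theorem 4.** *Suppose that Assumption 1 holds and $\Delta^{3/2}\log N=o(N)$. For every $\varepsilon>0$ there is $c>0$ such that*
$$\Pi^\circ(|\sigma-\alpha_0|>\varepsilon\mid G)\le e^{-cN}.$$
*For every $p\in(2/3,1)$, there is a sequence satisfying Assumptions 1 and 2 and $\Delta\le N^p$, along which $\Pi^\circ(\sigma\ge\varepsilon\mid G)\to0$ for all $\varepsilon>0$.*

## 3. Examples of random graphs

If the hypotheses above hold in probability, so do the conclusions, by passing to subsequences.

Let $W:\mathbb R_+^2\to[0,1]$ be symmetric and vanish on the diagonal, with marginal $\mu(x)=\int W(x,y)\,dy$. The graphex process $G_t$ joins the points of a rate-$t$ Poisson process independently with probabilities $W$, and discards the isolated points.

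**Dense graphex processes.** Suppose that $W$ has bounded support and $\int W>0$. Then $N\asymp t$ and $D\asymp t^2$. As $\eta\downarrow0$, the limiting fraction of vertices with degree below $\eta t$ tends to zero. Hence $\kappa\to1$, and the test correctly reports density, without any smoothness of $W$.

**Erdős–Rényi graphs.** With $n$ vertices and edge probability $n^{-p}$, $0<p<1$, we have $\kappa\to1$ and $\omega=O_P(1)$. These sparse graphs are declared dense.

**Almost dense graphex processes.** Take $W(x,y)=\frac12\exp(-x^{1/\gamma}-y^{1/\gamma})$ for $x\ne y$, with $\gamma>0$. For $0\le v<1$, the number of vertices of degree at least $t^v$ is equivalent to $t\{(1-v)\log t\}^\gamma$. Thus $N\sim t(\log t)^\gamma$, $D\asymp t^2$, $\Delta=O_P(t)$ and
$$\kappa\to\int_0^1(1-v)^\gamma\,dv=\frac1{1+\gamma}.$$
The expected number of $r$-cliques is at most $(Ct)^r2^{-r(r-1)/2}$, so $\omega=O_P(\log t)$. All these graphs are sparse. The test reports sparsity if $\gamma>1$ and density if $\gamma<1$.

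## 4. The special case of power-law graphex processes

**Assumption 3.** The marginal $\mu$ is nonincreasing and right-continuous, and $\mu,\mu^2$ are integrable. For some $\alpha\in(0,1)$, $c_0,\eta>0$ and $p\in(\max(\alpha,1/2),1]$,
$$\mu^{-1}(x)=c_0x^{-\alpha}\{1+O(x^\eta)\}\quad(x\to0),\qquad \int W(x,z)W(y,z)\,dz\le C\mu(x)^p\mu(y)^p .$$

Under these conditions, Theorems 5 and 6 of [8] give, in probability,
$$N\sim c_0\Gamma(1-\alpha)\,t^{1+\alpha},\qquad D\sim t^2\int\mu,\qquad |\hat\alpha-\alpha|\log N\to0. \tag{3}$$
Hence Assumptions 1 and 2 hold with $\alpha_0=\alpha$.

**Theorem 5.** *The following statements hold in probability.*

1. *Under Assumption 3, the conclusions of Theorems 1 and 2 hold with $\alpha_0=\alpha$.*
2. *If also $\mu$ is bounded and $\alpha>1/2$, then $\Pi^\circ(|\sigma-\alpha|>\varepsilon\mid G_t)\to0$ for all $\varepsilon>0$.*
3. *Let $\alpha<1/2$ and, for $x<y$, set*
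$$W(x,y)=\mathbf 1\{y<2,\ x+y<3\}+y^{-1/\alpha}\,\mathbf 1\{x<1,\ y\ge2\}. \tag{4}$$
*Then Assumption 3 holds and $\mu$ is bounded, but $\Pi^\circ(\sigma\ge\varepsilon\mid G_t)\to0$ for all $\varepsilon>0$.*

For the graphs (4), the treatment of the diagonal alone decides whether the posterior finds $\alpha$. We do not settle the case $\alpha=1/2$.

## 5. Proofs of the main results

### 5.1. Approximation of the multigraph likelihood

For $m\in\mathcal M^\circ$, put $\Lambda=\log(2M/N)\ge\log\bar d$ and
$$\ell_m(\sigma)=\mathcal C_m(\sigma)-N\log\int_0^\Lambda e^{-\sigma v}dv,\qquad A(m)=\varpi(m)\Big(\frac e{4M}\Big)^M\Big(\frac Ne\Big)^N\prod_i(d_i(m)-1)! .$$
The next lemma is a cruder version of the saddlepoint approximation of [8], with the uniformity in $m$ that we need.

**Lemma 1.** *Suppose that $\bar d\to\infty$. For all $m\in\mathcal M^\circ$ and $\phi\in\mathcal S$,*
$$L(\phi;m)\le A(m)\exp\{\ell_m(\sigma)+CN\mathbf 1_{\sigma<-1}\}. \tag{5}$$
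*Fix $x_0>1$ and a sequence $\Lambda_t=o(N)$. Uniformly over $m$ with $\Lambda\le\Lambda_t$ and over $\sigma\in[-x_0/\Lambda,1-1/x_0]$,*
$$\int L(\cdot\,;m)\,d\Pi\ge A(m)\exp\{\ell_m(\sigma)-o(N)\}. \tag{6}$$

*Proof.* Let $\zeta=2\sqrt M$, $q=\tau/(\tau+\zeta)$, $\nu=s\psi(\zeta)$ and $f(q)=\int_q^1x^{\sigma-1}dx$. Since $-T^2=M-\zeta T-(T-\sqrt M)^2$, exponential tilting gives
$$L(\phi;m)=A(m)\Big(\frac\nu N\Big)^Ne^{N-\nu}\;e^{\mathcal C_m(\sigma)}\,\frac{(1-q)^{2M}}{f(q)^N}\;\mathbb E\,e^{-(T-\sqrt M)^2}. \tag{7}$$
In this expectation the $w_i$ are independent. For $i\ge1$, $w_i$ is Gamma with shape $d_i(m)-\sigma$ and rate $\tau+\zeta$, while $w_0\sim g_{(\sigma,\tau+\zeta,s)}$.

The expectation and the factor involving $\nu$ are at most one. With $y=\max(1,-\sigma)$, we have
$$q^{-\sigma}f(q)=\int_1^{1/q}x^{\sigma-1}dx\ge(1-q)/y.$$
Differentiation then shows that $(1-q)^{2M}f(q)^{-N}$ decreases for $q>ye^{-\Lambda}$. It is therefore at most $f(ye^{-\Lambda})^{-N}$. As $f(ye^{-\Lambda})\gtrsim f(e^{-\Lambda})$, with $y=1$ for $\sigma\ge-1$, we obtain (5).

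For (6), restrict the first parameter to $[\sigma,\sigma+1/(N\Lambda)]$, where $\ell_m$ varies by $O(1)$. Restrict the other two by
$$\frac{e^{-\Lambda}}{2\Lambda}\le q\le\frac{e^{-\Lambda}}\Lambda,\qquad N\le\nu\le N+1.$$
On this set $\tau\lesssim\sqrt N$ and $|\log\tau|+|\log s|\lesssim\log M$. Its prior mass is at least $M^{-C}e^{-C\sqrt N}=e^{-o(N)}$. Moreover $(1-q)^{2M}=e^{-o(N)}$ and $f(q)/f(e^{-\Lambda})=1+O(\log\Lambda/\Lambda)$.

Finally, $s(\tau+\zeta)^\sigma=\nu/f(q)=O(N)$. So $T$ has variance $O(1)$ and mean
$$(1-q)\,\frac{2M+O(N)}\zeta=\sqrt M+O(N/\sqrt M).$$
By Jensen's inequality, the expectation in (7) is at least $e^{-O(1+N^2/M)}=e^{-o(N)}$. ∎

### 5.2. Control of the hidden multiplicities

For $i\geq1$, let $V_i=\sum_{j\sim i}w_j$ and $\bar V_i=T-w_i-V_i$. Put
$$\lambda_i=2w_i\bar V_i+\iota w_i^2,\qquad \Xi=1+\max_i\frac{\lambda_i}{d_i},\qquad X(m)=\sum_i\log\frac{d_i(m)}{d_i},$$
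where $\iota=1$ for $P$ and $\iota=0$ for $P^\circ$.

**Lemma 2.** *Let $\sigma\in(-B,1)$. Suppose that, given $w_0$, the density of $(w_1,\dots,w_N)$ is proportional to $P(G\mid w)\,h(w)\prod_{i\ge1} w_i^{-1-\sigma}$, with $h$ nonincreasing in each of these variables. Given $w$, draw $m\in\mathcal M$ with probabilities proportional to $P(m\mid w)$. Then:*

1. *$\lambda_i$ is stochastically smaller than a $\mathrm{Gamma}(d_i-\sigma,1)$ variable, and $\|\Xi\|_r\lesssim\log N$ for each fixed $r$.*
2. *With probability at least $3/4$,*
$$X(m)\le C\min(N,\Delta\log N)+4\Delta\log(1+M/\Delta). \tag{8}$$
3. *$\mathbb ES^2+\mathbb EM\lesssim\omega D$.*

*Parts 1 and 2 also hold for $P^\circ$ and $\mathcal M^\circ$. The constants depend only on $B$ and $r$.*

*Proof.* Given the other weights, the density of $w_i$ is $w_i^{d_i-\sigma-1}e^{-\lambda_i}$ times a nonincreasing function, because $(1-e^{-z})/z$ decreases. Unless $\lambda_i\equiv0$, change variable to $\lambda_i$. Both $w_i/\lambda_i$ and $\lambda_i/(w_i\,\partial_{w_i}\lambda_i)$ are nonincreasing. The density of $\lambda_i$ is thus a nonincreasing multiple of the Gamma density, which gives the stochastic bound. The variables $\lambda_i/d_i$ then have uniformly exponential tails, and the bound on $\Xi$ follows.

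Given $w$, the multiplicities of the edges of $G$ are independent zero-truncated Poisson variables, with means at most $1+z_{ij}$. Therefore
$$\mathbb E[d_i(m)-d_i\mid w]\le2w_i(V_i+w_i).$$
Let $y_i=2(V_i+w_i)/T$. Then $\sum_iy_i\le2(\Delta+1)\le4\Delta$, so $H=\{i:y_i>1\}$ has at most $4\Delta$ elements. For $i\notin H$ we have $\bar V_i\ge T/2$, so that $2w_i(V_i+w_i)\le\lambda_iy_i$. Hence
$$\mathbb E\sum_{i\notin H}\log\frac{d_i(m)}{d_i}\le\min\{(1+B)N,\ 4\Delta\,\mathbb E\Xi\}.$$
By concavity, $\sum_{i\in H}\log d_i(m)\le4\Delta\log(1+M/\Delta)$. Markov's inequality gives (8).

The Motzkin–Straus inequality [7] states that $\sum w_iw_j\le(1-1/\omega)S^2$, the sum being over ordered adjacent pairs. When $\iota=1$, it yields $S^2\le\omega\sum_i\lambda_i$. Part 3 follows, since $\mathbb E[M\mid w]\le D/2+S^2$. ∎

Call $m\in\mathcal M$ *regular* if (8) holds and $M\le C\omega D$, with $C$ large enough. Lemma 2 applies to the posterior of $(w,m)$ given $\phi$, with $h=e^{-\tau S}$. Thus, for every $\phi\in\mathcal S$,
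$$L(\phi)\le2\sum_{m\text{ regular}}L(\phi;m). \tag{9}$$

### 5.3. Proof of Theorem 1

We show that, under Assumption 1, uniformly over any family of $m\in\mathcal M^\circ$ on which $X(m)+\log M=o(N)$,
$$\sup_{|\sigma-\alpha_0|>\varepsilon}L(\phi;m)\le e^{-cN}\int L(\cdot\,;m)\,d\Pi. \tag{10}$$
When $\Delta\log N=o(N)$, the regular multigraphs form such a family. Summing (10) and using (9) then proves the theorem.

Since $\sum_{l=d}^{d'-1}1/l\le2\log(d'/d)$, we have $\mathcal C_m\le\mathcal C_G+o(N)$ on $(-B,1)$, and $\mathcal C_m(\hat\alpha)\ge\mathcal C_G(\hat\alpha)-o(N)$. In particular $\ell_m(\hat\alpha)\ge\mathcal K(\hat\alpha)-o(N)$. Equation (2) gives $\mathcal C_G\le BN/\hat\alpha$ and $\mathcal K(\hat\alpha)\ge-CN$.

Fix a small $\eta>0$. For $\sigma\le\eta$,
$$\ell_m(\sigma)+CN\mathbf 1_{\sigma<-1}\le C'N+N\log\eta+o(N)\le\mathcal K(\hat\alpha)-N,$$
because $C'$ does not depend on $\eta$. For $\sigma\ge\eta$,
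$$\ell_m(\sigma)\le\mathcal K(\sigma)+o(N)\le\mathcal K(\hat\alpha)-N(\sigma-\hat\alpha)^2/2+o(N).$$
Comparing (5) with (6) at $\hat\alpha$ proves (10). ∎

### 5.4. Proof of Theorem 2

Fix a compact interval $\mathcal J\subset(0,1)$ with $\alpha_0$ in its interior. We first use the improper prior $\mathbf 1_{\mathcal J}(\sigma)\,\tau^{a-1}s^{-1-b}$, and return to $\Pi$ at the end.

**A mixture representation.** The following computation is a form of the relation between generalized gamma and Poisson–Dirichlet laws [10]. We have
$$g_\phi(dw_0)=e^{s\tau^\sigma/\sigma-\tau w_0}\,p_{\sigma,s}(w_0)\,dw_0,$$
where $p_{\sigma,s}$ has Laplace transform $e^{-sz^\sigma/\sigma}$. Taking Laplace transforms shows that
$$\int_0^\infty s^{n-1}p_{\sigma,s}(w_0)\,ds=\frac{\Gamma(n)\,\sigma^n\,w_0^{\sigma n-1}}{\Gamma(\sigma n)}. \tag{11}$$
Expand $e^{s\tau^\sigma/\sigma}$ in its power series, and regard the index $k\ge0$ as a latent variable. Put
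$$n=N+k-b,\quad\theta=\sigma k+a,\quad M'=M-\frac{a+\sigma b}2,\quad M''=2M+\sigma(k-b).$$
After integration of $s$ and $\tau$, the law of $(w,m)$ given $(\sigma,k)$ is proportional to
$$w_0^{\sigma n-1}\,T^{-\theta}\,P(m\mid w)\prod_{i\ge1}w_i^{-1-\sigma}. \tag{12}$$
It has finite mass, since $P(G\mid w)\le2^{D/2}e^{-T^2/(N+1)}\prod_i w_i^{d_i}$.

Given $(\sigma,k,m)$, the variable $T^2$ is $\mathrm{Gamma}(M',1)$. It is independent of $w/T$, which is Dirichlet with parameters $\sigma n$ and $d_i(m)-\sigma$. Given $w$ as well, $\tau T$ is $\mathrm{Gamma}(\theta,1)$.

The posterior density of $(\sigma,k)$ is proportional to
$$e^{F(\sigma,k)}=\sum_{m\in\mathcal M}\varpi(m)\prod_i(d_i(m)-1)!\;e^{f(\sigma,k;m)},$$
where
$$f=\mathcal C_m(\sigma)+(N-b)\log\sigma+\log\frac{\Gamma(n)\,\Gamma(\theta)\,\Gamma(M')}{\Gamma(k+1)\,\Gamma(M'')}.$$
These formulas make sense for real $k\ge0$. Under (12),
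$$\nabla F=\mathbb E\nabla f,\qquad\nabla^2F=\mathbb E\nabla^2f+\operatorname{Cov}(\nabla f).$$
Let $R=\mathcal C_G'(\sigma)-\mathcal C_m'(\sigma)\ge0$ and $\delta=(D\log D)^{-1/2}$. The next lemma is proved in Section 5.5.

**Lemma 3.** *Under (12), uniformly in $\sigma\in\mathcal J$ and $k\ge0$,*
$$\mathbb E\log M\lesssim\log N,\qquad\operatorname{Var}(\log M)\lesssim\delta,\qquad\mathbb ER+\operatorname{Var}R\lesssim\Delta\log^3N .$$

**Localization.** Assumption 2 gives $N\asymp D^{(1+\hat\alpha)/2}$. Set $k_\sigma=N(N/D)^{\sigma/(1-\sigma)}$, so that $k_{\hat\alpha}\asymp\sqrt D$. Choose $\eta>0$ small enough that $\Delta\log^3N$, $\sqrt D$ and $\sup_{\mathcal J}k_\sigma$ are all at most $N^{1-2\eta}$.

Since $2M\ge D$, for $k\ge1$ we have
$$\partial_kf=\Psi(n)-\Psi(k+1)-\sigma\{\Psi(M'')-\Psi(\theta)\}\le\log\Big(1+\frac Nk\Big)-\sigma\log\Big(1+\frac Dk\Big)+\frac Ck .$$
For $k\le N$, this is at most $C-(1-\sigma)\log(k/k_\sigma)$. For $k\ge N$, it is at most $-N/k$. Hence the posterior is proper. Given $\sigma$, we also have $k\le C(k_\sigma+\log N)$ with probability $1-o(1)$, uniformly on $\mathcal J$.

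For $k\le N^{1-\eta}$,
$$\partial_\sigma f=\mathcal K'(\sigma)-R+O\{(k+1)\log M\},\qquad\partial_\sigma F=\mathcal K'(\sigma)+O(N^{1-\eta}\log N).$$
As $\mathcal K''\le-N$, the posterior concentrates on $|\sigma-\hat\alpha|\le N^{-\eta/2}$. There $k_\sigma\lesssim\sqrt D$. We may thus restrict attention to the rectangle
$$|\sigma-\hat\alpha|\le N^{-\eta/2},\qquad0\le k\le C\sqrt D.$$

**Gaussian approximation.** Both $\Psi(M')$ and $\Psi(M'')$ are Lipschitz functions of $\log M$. On the rectangle, Lemma 3 therefore gives
$$\operatorname{Var}(\partial_\sigma f)\lesssim N^{1-\eta},\qquad \operatorname{Var}(\partial_kf)\lesssim\delta.$$
Direct differentiation gives $\partial_\sigma^2f=\mathcal K''(\sigma)+O(R+k+1)$ and $\partial_\sigma\partial_kf=O(\log M)$. Consequently
$$\partial_\sigma^2F=-I\{1+o(1)\},\qquad|\partial_\sigma\partial_kF|\lesssim(N^{1-\eta}\delta)^{1/2},$$
and, for $k\geq1$,
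$$\partial_k^2F\le-\frac{1-\sigma}k+O(k^{-2}+\delta).$$

Let $\sigma_k$ maximize $F(\cdot,k)$, so that $\sigma_k=\hat\alpha+O(N^{-\eta}\log N)$. Uniformly in $k$, the conditional law of $\sigma$ is within $o(1)$ of $\mathcal N(\sigma_k,I^{-1})$ in total variation. The mass of $k$ is proportional to $\{1+o(1)\}e^{F^*(k)}$, where $F^*(k)=F(\sigma_k,k)$.

We have $|(F^*)'|\lesssim\log N$. For $k$ above a fixed constant $k_0$, since $\delta=o(D^{-1/2})$,
$$(F^*)''=\partial_k^2F+\frac{(\partial_\sigma\partial_kF)^2}{|\partial_\sigma^2F|}\le-\frac c{\sqrt D}.$$
Let $\hat k$ maximize $F^*$ on $[k_0,C\sqrt D]$. On the whole range,
$$F^*(k)\le F^*(\hat k)+C\log N-c(k-\hat k)^2/\sqrt D.$$
Thus $|k-\hat k|\le D^{1/4}\log N$ with probability $1-o(1)$. On this event, implicit differentiation of $\sigma_k$ gives
$$|\sigma_k-\sigma_{\hat k}|\lesssim N^{-1}(N^{1-\eta}\delta)^{1/2}D^{1/4}\log N=o(N^{-1/2}).$$
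The theorem follows for the improper prior, with $\hat\sigma=\sigma_{\hat k}$.

**Change of prior.** The partial derivatives of $\mathbb E[\log M\mid\sigma,k]$ are covariances with $\nabla f$. They are $O\{(N^{1-\eta}\delta)^{1/2}\}$ in $\sigma$ and $O(\delta)$ in $k$. Together with Lemma 3, this gives $M/\hat M\to1$ in posterior probability, for some deterministic $\hat M\ge D/2$. The Gamma laws of $T^2$ and $\tau T$ then give $\tau-\hat\tau\to0$, where $\hat\tau=\hat\sigma\hat k/\hat M^{1/2}$ is bounded.

By (11), $\mathbb E[s^{-1}\mid\sigma,k,w]\lesssim N^{\sigma-1}w_0^{-\sigma}$. The Dirichlet representation gives $\mathbb E[w_0^{-1}\mid\sigma,k,m]\lesssim\sqrt M/N$. Since $\mathbb EM\lesssim\omega D\lesssim D^{3/2}$, on the rectangle we get
$$\mathbb E[s^{-1}\mid\sigma,k]\lesssim D^{3\sigma/4}/N\to0.$$
So $s\to\infty$ in posterior probability.

The ratio of the two priors is proportional to $\pi_\sigma(\sigma)e^{-a'\tau}s^{1+b}\pi_s(s)$. It is bounded, and it differs by $o_P(1)$ from a deterministic sequence bounded away from zero. The two posteriors restricted to $\mathcal J$ therefore merge in total variation. Theorem 1 removes the restriction. ∎

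### 5.5. Proof of Lemma 3

Lemma 2 applies to (12) and gives the bound on $\mathbb E\log M$. The Gamma law of $T^2$ gives $\mathbb ET^{-r}\lesssim D^{-r/2}$ for fixed $r$.

**Curvature.** Write the density of $u=\log w$ as $e^{-\mathcal V(u)}$, and let $\mathcal Q(x)=x^\top\nabla^2\mathcal V\,x$. The function $\log T$ is convex in $u$. Also,
$$-\frac{d^2\log(1-e^{-z})}{d(\log z)^2}=z\,\frac{ze^z-e^z+1}{(e^z-1)^2}\ge\frac{ze^{-z}}2,$$
because $ze^z-e^z+1\ge\cosh z-1$. Treating edges and non-edges separately, we obtain two bounds that do not involve the graph:
$$\mathcal Q(x)\ge4\sum_{i\ge0}w_i^2x_i^2,\qquad\mathcal Q(x)\ge\frac12\sum_{i,j\ge0}w_iw_je^{-2w_iw_j}(x_i+x_j)^2. \tag{13}$$
Let $T_\varrho=\sum_{w_i\le\varrho}w_i$. Expanding the square in the second bound gives
$$\mathcal Q(x)\ge e^{-2\varrho^2}\,T_\varrho\sum_{w_i\le\varrho}w_ix_i^2. \tag{14}$$
The Brascamp–Lieb inequality [2] states that, for a density $e^{-\mathcal V}$ with positive definite Hessian and a smooth square-integrable function $\varphi$,
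$$\operatorname{Var}\varphi\le\mathbb E\sup_{x\neq0}\frac{(\nabla\varphi\cdot x)^2}{\mathcal Q(x)}.$$

**The number of edges.** At most $T/\varrho$ weights exceed $\varrho$. By (13), (14) and Cauchy–Schwarz,
$$(\nabla\log T\cdot x)^2\le2\Big(\frac{e^{2\varrho^2}}{T^2}+\frac1{\varrho T}\Big)\mathcal Q(x).$$
Choosing $e^{2\varrho^2}=D^{1/4}$ gives $\operatorname{Var}(\log T)\lesssim\delta$. Now $\mathbb E[2\log T\mid m]=\Psi(M')$, and $\log M$ is a $1$-Lipschitz function of $\Psi(M')$. Hence $\operatorname{Var}(\log M)\lesssim\delta$.

**Conditional moments of $R$.** Put $Z_i=2w_iV_i$ and $Y_i=d_i+Z_i$. Since $2w_iT\le2\lambda_i+Z_i\le2\Xi Y_i$,
$$\frac{z_{ij}}{Y_i}\le\frac{2\Xi w_j}T,\qquad\sum_i\frac{Z_i}{Y_i}\le2\Xi\Delta. \tag{15}$$
We have $R=\sum_i\sum_{l=d_i}^{d_i(m)-1}(l-\sigma)^{-1}\lesssim X(m)$. Use Jensen's inequality and the bound $\log(1+x)\le\frac x{1+x}\{1+\log(1+x)\}$ to get
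$$\mathbb E[R\mid w]\lesssim\sum_i\log(1+Z_i/d_i)\lesssim\Xi\Delta\log(e+2S^2).$$
With Lemma 2, this bounds $\mathbb ER$.

Condition on $w$, and obtain $m'$ from $m$ by resampling the multiplicity of one edge $e=\{i,j\}$. We claim that, for $r=1,2$,
$$\mathbb E\Big[\frac{(m_e-m_e')^2}{\min\{d_i(m),d_i(m')\}^r}\,\Big|\,w\Big]\lesssim\frac{z_e}{Y_i^r}. \tag{16}$$
Indeed, $d_i(m)$ is at least $d_i$ and stochastically dominates a Poisson variable with mean $Z_i$. So $\mathbb E[d_i(m)^{-4}\mid w]\lesssim Y_i^{-4}$. For $z_e\ge1$, (16) follows by Cauchy–Schwarz. For $z_e<1$, bound the minimum below by $1+d_i(m)-m_e$. This variable is independent of $(m_e,m'_e)$ and satisfies the same inverse moment bound, while $\operatorname{Var}(m_e\mid w)\lesssim z_e$.

The Efron–Stein inequality, (15) and (16) give $\operatorname{Var}(R\mid w)\lesssim\Xi\Delta$. Moreover, (16) shows that $\gamma_e=\operatorname{Cov}(R,m_e\mid w)$ satisfies
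$$0\le\gamma_e\lesssim z_e(Y_i^{-1}+Y_j^{-1})\lesssim\Xi(w_i+w_j)/T.$$

**The variance of $\varphi=\mathbb E[R\mid w]$.** The law of $m_e$ is an exponential family in $\log z_e$, so
$$\nabla\varphi\cdot x=\sum_{e=\{i,j\}}\gamma_e(x_i+x_j).$$
By (13) and (15), the squared contribution of the edges with $z_e\le2$ is at most
$$C\mathcal Q(x)\sum_e\gamma_e^2/z_e\lesssim\Xi\Delta\,\mathcal Q(x).$$

The other edges contribute $\sum_iy_ix_i$, where $y_i$ is the sum of $\gamma_e$ over those edges containing $i$. Note that $\max_{j\ge1}w_j^2\le\max_j\lambda_j\le\Xi\Delta$.

Suppose first that $w_i\le1$. Each such edge at $i$ has $w_j>1/w_i\ge w_i$. Thus $y_i\lesssim\Xi$, and $y_i=0$ unless $w_i^{-2}\le\Xi\Delta$. Therefore
$$\sum_{w_i\le1}\frac{y_i^2}{w_iT_1}\lesssim\Xi^3\Delta.$$

Next, at most $2\Xi\Delta$ vertices have weight above $1$. Indeed, any such vertex $i$ has at most $\Delta$ neighbours and at most $\lambda_i$ non-neighbours of that kind, itself included. Since $y_i\lesssim\Xi(1+d_iw_i/T)$,
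$$\sum_{w_i>1}\frac{y_i^2}{w_i^2}\lesssim\Xi^3\Delta\Big(1+\frac D{T^2}\Big).$$
Apply (14) with $\varrho=1$ to the first group of vertices, and the first bound of (13) to the second. Brascamp–Lieb yields
$$\operatorname{Var}\varphi\lesssim\Delta\,\mathbb E[\Xi^3(1+D/T^2)]\lesssim\Delta\log^3N.\qquad∎$$

### 5.6. Proof of Theorem 3

Put $\kappa(m)=\sum_i\log d_i(m)/(N\Lambda)$, $x=\sigma\Lambda$ and
$$\Phi(x,\kappa)=-\log\int_0^1e^{x(\kappa-v)}dv.$$
This function is strictly concave in $x$. Hoeffding's lemma and Jensen's inequality give
$$x(\tfrac12-\kappa)-x^2/8\le\Phi(x,\kappa)\le x(\tfrac12-\kappa). \tag{17}$$
Since $\log d\le\sum_{l<d}1/l\le1+\log d$, Lemma 1 shows that, for regular $m$,
$$L(\phi;m)\le A(m)\Lambda^{-N}\exp\Big[N\Big\{\Phi(x,\kappa(m))+\frac{C\max(-x,0)}\Lambda\Big\}\Big].$$
It also shows that, for each fixed $x'$,
$$\int L(\cdot\,;m)\,d\Pi\ge A(m)\Lambda^{-N}\exp\big[N\{\Phi(x',\kappa(m))-o(1)\}\big].$$

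If $\kappa(m)\le1/2-c$, take a small $x'>0$. By (17), $L(\phi;m)\le e^{-c'N}\int L(\cdot\,;m)\,d\Pi$ whenever $\sigma\le0$. If $\kappa(m)\ge1/2+c$, a small $x'<0$ gives the same bound for $\sigma\ge0$. In view of (9), it remains to locate $\kappa(m)$.

**Parts 1–3.** If $\Delta=o(N)$, then (8) gives $X(m)=o(N\Lambda)$, so $\kappa(m)\le\kappa+o(1)$. If $\log\omega=o(\log\bar d)$, then $\Lambda\sim\log\bar d$, so $\kappa(m)\ge\kappa-o(1)$. This proves parts 1 and 2.

In part 3, $\kappa(m)\to\kappa_0$ uniformly. The function $\Phi(\cdot,\kappa_0)$ is maximal at the stated point, and decreases at least linearly outside any neighbourhood of it. All error terms are $o(1+|x|)$. Taking $x'$ equal to the maximizer proves part 3.

**Part 4.** Here $M\lesssim N^3$ for regular $m$. Let $\hat w_0=0$ and $\hat w_i=d_i(m)/(2\sqrt M)$. The bound $(j-1)!\le e(j/e)^j$ gives $A(m)\le N^NP(m\mid\hat w)$. For $\sigma\ge0$, (5) then gives
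$$L(\phi;m)\le(2N)^NP(m\mid\hat w).$$

Call $m$ exceptional if $2\hat w_i\hat w_j\le\eta$ on at least half of the edges of $G$. Summing $P(m\mid\hat w)$ over the multigraphs with one exceptional degree sequence gives at most $P(G\mid\hat w)\le\eta^{D/4}$. There are $e^{O(N\log N)}$ degree sequences.

On the other hand, (6) with $m=G$ and $\sigma=0$, together with $\prod_i d_i^{d_i}\ge\bar d^{\,D}$, gives $\int L\,d\Pi\ge e^{-CN^2}$. For a small fixed $\eta$, the exceptional terms of (9) thus total at most $e^{-N}\int L\,d\Pi$.

For any other regular $m$, at least $D/4$ edges have an endpoint with $d_i(m)\ge\sqrt{2\eta M}$. There are at least $qN$ such vertices, for a constant $q>0$. As $d_i\le N$, we get
$$X(m)\ge qN\{(\Lambda-\log N)/2-C\}.$$
Since $\Lambda\le2\log N+C$ and $\kappa\to1$,
$$\kappa(m)\ge\frac q2+\Big(1-\frac q2\Big)\frac{\log N}\Lambda-o(1)\ge\frac12+\frac q4-o(1).\qquad∎$$

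### 5.7. Proof of Theorem 4

The second assertion follows from Theorem 5(3), proved below. There $\Delta=O_P(t)$ and $N\asymp t^{1+\alpha}$. Choose $\alpha<1/2$ with $1/(1+\alpha)<p$, and take a realization along a subsequence.

For the first assertion, Lemma 2(3) is unavailable. Instead, we compress the range of the weights at a cost $e^{o(N)}$. Put
$$\beta=10\log N,\qquad U_0=C\sqrt\Delta\log N,$$
so that $\Delta U_0=o(N)$.

**Preliminary truncation.** We have $L^\circ\le N!$, while (6) gives $\int L^\circ d\Pi\ge e^{-O(N^2\log N)}$. The region $\tau<e^{-N^3}$ is therefore negligible. Fix $\phi$ outside it, with $|\sigma-\alpha_0|>\varepsilon$.

The argument of Lemma 2(1) also bounds $\tau w_i$ stochastically by a $\mathrm{Gamma}(d_i-\sigma,1)$ variable. So at least half of $L^\circ(\phi)$ comes from weights satisfying
$$\tau w_i\le N^4\quad(i\ge1),\qquad w_iw_j\le N^4\quad(0\le i<j,\ i\not\sim j). \tag{18}$$

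Let $u=\log w$ and $U=\max_{i\ge1}u_i\le2N^3$. If $U\le U_0$, we leave $w$ unchanged. Otherwise put $n=\lfloor U/\beta\rfloor-1$, and call $i$ a *core* index if $u_i\ge-n\beta$. By (18), a core index is the heaviest vertex or one of its neighbours. There are at most $\Delta+1$ core indices, and $0$ is not one of them.

**The compression.** Divide $\mathbb R_+$ into blocks $[r\beta,(r+1)\beta)$. Mark block $0$ and all blocks $r\ge n$. Scan the remaining blocks from left to right. Mark a block whenever it would bring the number of values $|u_i|$ met since the last marked block above $\sqrt\Delta$. Then $O(\sqrt\Delta)$ blocks below $n$ are marked, and each run of unmarked blocks contains at most $\sqrt\Delta$ values.

Let $\chi$ be the odd continuous function with slope $1$ on the marked blocks and their neighbours, and slope $N^{-3}$ on the other blocks. Then $\chi(U)\le U_0$. There are only $e^{O(U_0)}$ possible pairs $(n,\chi)$. Put $w_i'=e^{\chi(u_i)}$.

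Each factor of (1) is a monotone function of a sum $u_i+u_j$. The new sum is $\int_{-u_j}^{u_i}\chi'$, which has the same sign and no larger modulus. There are three cases for the interval of integration.

- If $\chi'=1$ throughout it, the factor is unchanged.
- If it contains a whole block of slope $1$, or the reflection of one, the new sum has modulus at least $\beta$. The factor then either does not decrease or remains above $1-2e^{-\beta}$.
- Otherwise it meets no marked block and no reflected marked block. Then $|u_i|$ and $|u_j|$ lie in the same unmarked run. There are $O(\Delta^{3/2})$ such pairs. Each new factor is at least $e^{-2}$ times the old one, because every factor is at least $e^{-2}$ when the sum is zero.

It follows that $P^\circ(G\mid w)\le e^{C\Delta^{3/2}}P^\circ(G\mid w')$.

**Comparison of the weight measures.** Fix $(n,\chi)$, and set $h=n\beta-\chi(n\beta)$ and $\bar w=e^{-h}w'$. Then $\bar w_i\le w_i$, with equality outside the core. In logarithmic coordinates, $w\mapsto\bar w$ is injective, with Jacobian at least $N^{-3(\Delta+1)}$.

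If $\sigma\ge0$, the density $sw\rho(w)$ of a log-weight is decreasing. It can only increase under the map, and we put $\bar\phi=\phi$.

If $\sigma=-y<0$, let $\xi=s\tau^\sigma/y$. The density of a log-weight is $\xi(\tau w)^ye^{-\tau w}/\Gamma(y)$. Moreover, $g_\phi$ is a $\mathrm{Poisson}(\xi)$ mixture of Gamma laws with shapes $ky$ and rate $\tau$. Define $\bar\phi$ by keeping $\sigma$ and $\xi$, and taking
$$\bar\tau=\max\{\tau,\ e^{h-U_0}/(N+1)\}.$$
The exponential factors lose at most a factor $e$ in total, since $(\bar\tau-\tau)\sum_{i\ge0}\bar w_i\le1$. The power factors do not decrease outside the core. In the core, $\bar\tau\bar w_i\ge e^{-2U_0}/(N+1)$ and $\tau w_i\le N^4$. Each core factor thus loses at most $e^{O(U_0)}$.

In both cases, multiplication by $e^h$ sends $Q_{\bar\phi}$ to $Q_{\phi'}$, where $\phi'=(\sigma,\bar\tau e^{-h},\bar se^{\sigma h})$. Summing over $(n,\chi)$ gives
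$$L^\circ(\phi)\le e^{O(\Delta U_0)}\sup_{\phi':\,\sigma'=\sigma}\int P^\circ(G\mid w)\,\mathbf 1\Big\{\max_{i\ge1}w_i\le e^{U_0}\Big\}\,Q_{\phi'}(dw).$$

Lemma 2(2) applies to the truncated integral, where also $\mathbb EM\le D+N^2e^{2U_0}$. At least half of this integral therefore comes from multigraphs with $X(m)+\log M=O(\Delta U_0)=o(N)$. Inequality (10) now yields
$$L^\circ(\phi)\le e^{-cN+o(N)}\int L^\circ d\Pi.\qquad∎$$

### 5.8. Proof of Theorem 5

**Parts 1 and 2.** By (3), it suffices to bound $\Delta$. If $\mu(y)>2x_0$, then $\int_{x_0}^\infty W(x,y)\,dx>x_0$. Chebyshev's inequality and Assumption 3 give
$$\operatorname{Leb}\{\mu>2x_0\}\lesssim x_0^{-2}\Big(\int_{x_0}^\infty\mu^p\Big)^2\lesssim x_0^{-2p/\alpha}.$$
Take $x_0=t^{\alpha'}$ with $\alpha/(2p)<\alpha'<\alpha$. With probability tending to one, no latent point has $\mu>2x_0$.

The degree of a point $y$ is Poisson with mean $t\mu(y)$. The expected number of points with $\mu\le2x_0$ and degree above $20tx_0$ is thus at most $t^2e^{-ctx_0}\int\mu\to0$. So $\Delta=O_P(t^{1+\alpha'})$, and Theorems 1 and 2 apply.

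If $\mu$ is bounded, the same argument gives $\Delta=O_P(t)$. For $\alpha>1/2$, the first assertion of Theorem 4 applies.

**Part 3.** For (4), the marginal is a constant above $2$ on $[0,1)$. It equals $3-x$ on $[1,2)$, and $x^{-1/\alpha}$ afterwards. Assumption 3 holds with $p=1$.

Call the vertices in these three intervals hubs, middle vertices and peripheral vertices. Condition on the positions of all non-isolated vertices. Only the edges between hubs and peripheral vertices remain random. Let $p_i=x_i^{-1/\alpha}$ for a peripheral vertex at $x_i$. Let $q_0(G)$ be the product of the Bernoulli$(p_i)$ probabilities of these edges and non-edges.

With probability tending to one, all $p_i\ge t^{-C}$, by a first moment bound. The conditional law $q$ of $G$ requires each peripheral neighbourhood to be nonempty, so
$$q(G)\le q_0(G)\Big/\prod_ip_i\le q_0(G)\,e^{O(N\log N)}. \tag{19}$$

*Lower bound on the marginal likelihood.* Order the $n_1\asymp t$ middle vertices by increasing $|x-3/2|$. Give the $r$th one the log-weight $r\beta$ if $x<3/2$ and $-r\beta$ otherwise, where $\beta=10\log N$. Give the hubs the log-weight $U=(n_1+1)\beta$. For peripheral vertices, define $w_i$ by $1-\exp(-2e^Uw_i)=p_i$.

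Every deterministic edge now has $u_i+u_j\ge\beta$, and every deterministic non-edge has $u_i+u_j\le-\beta$. Hence, on the cube of side $N^{-2}$ around these log-weights,
$$P^\circ(G\mid w)\ge c\,q_0(G)\,e^{-2Sw_0-w_0^2}.$$

Take $0<\sigma<1/U$, $\tau\in[e^{-2U},2e^{-2U}]$ and $s\in[1,2]$. This set has prior mass at least $e^{-O(U)}$. On it, the densities $sw_i\rho(w_i)$ are bounded below and $\psi(2S)=O(U)$. Under $g_\phi$ tilted by $e^{-2Sw_0}$, the second moment of $w_0$ is $o(1)$. By Jensen's inequality, the integral over $w_0$ is at least $e^{-O(U)}$. We conclude that
$$\int L^\circ d\Pi\ge q_0(G)\,e^{-O(N\log N)}. \tag{20}$$

*A pattern in the data.* Say that $2n$ distinct vertices $v_1,\dots,v_n,v'_1,\dots,v'_n$ form an $n$-pattern if the $v_i$ form a clique, and $v_i\sim v'_k$ exactly when $i\le k$. The middle points below $3/2$, and the reflections $3-x$ of those above, are independent rate-$t$ Poisson processes on $(1,3/2)$. An alternating subsequence of them gives an $n$-pattern. With probability tending to one, there is one with $n=\lfloor ct\rfloor$.

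We claim that, uniformly over $\phi$ with $\sigma\ge\varepsilon$,
$$\mathbb P_\phi(\text{the model graph has }N\text{ vertices and an }n\text{-pattern})\le e^{-c_\varepsilon n^{3/2}+O(N\log N)}. \tag{21}$$

To prove this, count patterns by the Mecke formula. Suppose that the largest weight in the pattern lies in $(e^{j-1},e^j]$, with $j\in\mathbb Z$, and put $\nu_j=s\psi(2e^j)$. The heaviest vertex has a Poisson number of neighbours outside the pattern, with mean at least $\nu_j/e$. This number is at most $N$ with probability at most $2^Ne^{-\nu_j/6}$.

Assign the edge $v_1v'_k$ to $v'_k$, and the edge $v_iv_{i+1}$ to $v_i$, cyclically. An edge assigned to a vertex of weight $w$ has probability at most $1-\exp(-2e^jw)$. Introduce the probability measure
$$\mu_j(dw)=\nu_j^{-1}s\rho(w)\{1-\exp(-2e^jw)\}\,dw .$$
Since $\nu^{2n}e^{-\nu/6}\le(12n)^{2n}$, the probability in (21) is at most
$$2^N(12n)^{2n}\sum_jI_j,\qquad I_j=\int_{(0,e^j]^{2n}}P'(w)\,\mu_j^{\otimes2n}(dw).$$
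Here $P'$ is the probability of the remaining constraints of the pattern.

For $j\le-1$, each clique edge has probability at most $e^j$. Thus $I_j\le e^{-c|j|n^2}$.

For $j\ge0$, put $J=j+2$, and call $v_i$ large if its weight exceeds $e^{-J/2}$. If fewer than $n/2$ of the $v_i$ are large, the clique edges among the others give $P'\le e^{-cJn^2}$.

Suppose instead that at least $n/2$ are large. The measure $\mu_j$ is stochastically smaller than its version with $\sigma=\varepsilon$ and $\tau=0$. Hence $\mu_j(w>e^{-J/2})\le C_\varepsilon e^{-\varepsilon J/2}$, and this event has probability at most $e^{C_\varepsilon n-\varepsilon Jn/4}$.

On this event, group the large $v_i$ with $i\ge2$ according to $\lfloor\log w\rfloor$. There are at most $2J$ groups. In a group with indices $i_1<\dots<i_r$, pair $i_l$ with $i_{l+\lfloor r/2\rfloor}$ for $l\le\lfloor r/2\rfloor$. For each pair, at least $\lfloor r/2\rfloor$ vertices $v'_k$ are adjacent to its first member and not to its second. The two weights differ by a factor at most $e$, so each such constraint has probability at most
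$$\sup_{z>0}\ \min(ez,1)\,e^{-z}=e^{-1/e}.$$
These constraints involve distinct vertex pairs. By Cauchy–Schwarz, there are at least $cn^2/J-n$ of them. Therefore
$$I_j\le e^{-cJn^2}+\exp\Big(C_\varepsilon n-\frac{\varepsilon Jn}4-\frac{cn^2}J\Big).$$
Summing over $j$ proves (21).

*Conclusion.* Let $Z(G)=\int_{\sigma\ge\varepsilon}L^\circ\,d\Pi$. Every graph in the support of $q$ has $N$ vertices and an $n$-pattern. By (21),
$$\mathbb E_q\Big[\frac{Z(G)}{q(G)}\Big]=\sum_GZ(G)\le N!\,e^{-c_\varepsilon n^{3/2}+O(N\log N)}.$$
Markov's inequality, (19) and (20) now give, with probability tending to one,
$$\Pi^\circ(\sigma\ge\varepsilon\mid G_t)\le\exp\{-c_\varepsilon t^{3/2}+O(t^{1+\alpha}\log t)\}.$$
The right side tends to zero because $\alpha<1/2$. ∎
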